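# Minimax Regret of Context-Aware Task Assignment With a Bounded Worker Pool

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how far the regret of task assignment with volatile workers can be reduced below the known bound $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$, where $\bar D$ is the approximate optimality dimension. Expected performances are Lipschitz on a cube of contexts, rewards are monotone and Lipschitz, arrivals are fixed in advance, and at most $W$ workers are available per task. Let $\bar d$ bound the dimension of all near-optimal contexts, and let $d\le\bar d$ bound the dimension of the contexts that one near-optimal sequence of assignments needs. We prove that the minimax regret against the optimal assignments is, up to logarithmic factors,**

$$\min\big\{W^{1/(d+2)}T^{(d+1)/(d+2)},\ T^{(\bar d+1)/(\bar d+2)}\big\}.$$

**Given exact optimization over teams, the first rate is attainable without knowing $d$. For every $\bar D$ strictly between zero and the context dimension, we also give a two-worker example in which the optimistic algorithm AOM-MC has regret $\Omega(T^{(\bar D+1)/(\bar D+2)})$, while our untuned algorithm has regret $\tilde O(\sqrt T)$.**

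***Index Terms*—Crowdsourcing, task assignment, volatile bandits, lower bounds, model selection.**

## I. INTRODUCTION

A mobile crowdsourcing platform (MCSP) receives tasks one at a time and gives each to a team of the workers who are present. A worker's performance depends on a context, such as location and device quality. The platform has to learn this dependence while workers come and go.

Elahi, Nika and Tekin [1] model this problem as a contextual combinatorial volatile multi-armed bandit (MAB). Their algorithm, AOM-MC, refines a partition of the context space and selects workers optimistically. Its regret exponent is $(\bar D+1)/(\bar D+2)$, where $\bar D$ measures the set of contexts that can belong to a near-optimal team.

Optimism investigates every such context that it meets. A platform that knew the expected performances might use only a few of them. We show that, when each task has a bounded number of candidates, the regret can be made to depend on this smaller set alone. The main contributions are:

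- an example in which AOM-MC loses a power of $T$ (Theorem 1);
- a lower bound for all policies, and an index policy that matches it up to logarithms in $T$ and $W$ jointly (Theorems 2 and 3);
- an algorithm that adapts to the size of the smaller set at a polylogarithmic cost, given exact optimization and arrivals fixed in advance (Theorem 4);
- a proof that this adaptation is impossible if arrivals may react to assignments (Proposition 1).

Section II reviews related work and Section III gives the model. The algorithms are in Section IV, the results in Section V, and the conclusion in Section VI. The appendices contain the proofs.

## II. RELATED WORK

### A. Related Work in Crowdsourcing

In [2], context-dependent worker performance is learned on a uniform partition. The algorithm of [3] also uses a uniform partition and handles volatile arms with submodular rewards. Adaptive partitions and $\bar D$ were introduced for this model in [4]. Task budgets and worker acceptance were added in [1].

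### B. Related Work in MAB

The zooming and near-optimality dimensions [5], [6] and the contextual zooming dimension [7] all count near-optimal points. The lower bounds in [7] match the upper bounds as functions of that count, which leaves room for a finer parameter. Recent bounds for contextual combinatorial bandits depend on an information gain over the available contexts [8], or on the size of the whole function class [9]. For sleeping bandits [10], the bounds in [11] are logarithmic in the total number of arms, but compare with one arm at a time.

For single-worker teams and known $d$, our first rate also follows by running EXP4 [12] over ranked lists of cells, in the manner of [10]. This uses exponentially many experts and needs $d$ for tuning. For general policy classes, the need for such tuning cannot be removed without a polynomial loss [13]. Theorem 4 removes it here, for arbitrary team constraints.

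We borrow several ideas. Bonuses that grow with the time since an action was tried go back to [14]. That pessimism pays only for the comparator's uncertainty is a principle of offline learning [15]. Randomly scheduled tests at many scales come from nonstationary bandits [16], [17]. Our tests face an additional obstacle: a tested worker may never return, or may return only with teammates of unknown quality. Theorem 2 uses the change of measure of [12].

**TABLE I. Comparison with related work**

| Method | Regret depends on | Oracle | Needs $d$ or $\bar D$ |
|---|---|---|---|
| [3] | whole context space | greedy | no |
| [1], [4] | near-optimal contexts | $\alpha$-approximate | no |
| Theorem 3(i) | contexts of one good policy, and $W$ | $\alpha$-approximate | yes |
| Theorem 4 | contexts of one good policy, and $W$ | exact | no |

## III. SYSTEM MODEL

### A. The Tasks and the Workers

Contexts lie in $\mathcal X=[0,1]^D$ with the maximum norm. Let $T,W\ge2$. In round $t\in[T]$, the MCSP observes workers $\mathcal W_t\subseteq[W]$, their contexts $x_{t,w}$, and a nonempty family $\mathcal S_t$ of feasible teams. Each team has between $1$ and $K$ members. Labels carry no information, so $W$ need only bound the number of workers available at one time. Except in Proposition 1, these arrivals are fixed in advance.

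The MCSP selects $S_t\in\mathcal S_t$ and observes the performance of each member. Performances lie in $[0,1]$, are independent across rounds, and have means $\mu(x_{t,w})$. The function $\mu$ is unknown and $1$-Lipschitz.

### B. The Learning Problem

A team's expected reward is a known, nonnegative, nondecreasing function $u$ of its members' means. For $\theta:\mathcal X\to[0,1]$, write

$$u_t(\theta,S)=u\big((\theta(x_{t,w}))_{w\in S}\big),\qquad V_t(\theta)=\max_{S\in\mathcal S_t}u_t(\theta,S).$$

We assume that

$$|u_t(\theta,S)-u_t(\theta',S)|\le\max_{w\in S}|\theta(x_{t,w})-\theta'(x_{t,w})|.\tag{1}$$

The $B$-Lipschitz rewards of [1] satisfy (1) after division by $BK$. In the units of [1], our upper bounds are therefore multiplied by $BK$.

With $\mathrm{opt}_t=V_t(\mu)$, the regret is

$$R_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{opt}_t-u_t(\mu,S_t)\big).$$

For $\alpha\in(0,1]$, an $\alpha$-oracle returns a team with $u_t(\theta,S)\ge\alpha V_t(\theta)$. The MCSP knows $T$, $W$ and $K$.

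Our hard instances use single-worker teams, $u(y)=y$ and a constant task context. They satisfy all the assumptions of [1].

### C. Properties of the Context Space

Let $r_h=2^{-h}$. The *cells* of depth $h$ are the dyadic cubes of side $r_h$ that partition $\mathcal X$. Throughout, $r$ ranges over $r_0,r_1,\dots$.

*Definition 1 (Benchmark covering number):* Given a family $\mathcal H$ of cells, let $S_t^\circ$ be a best feasible team whose contexts all lie in cells of $\mathcal H$. Put

$$\delta_t=\min\{1,\ \mathrm{opt}_t-u_t(\mu,S_t^\circ)\},$$

with $\delta_t=1$ if there is no such team. Then $N^*(r)$ is the least size of a nonempty family of cells of side $r$ for which $\sum_t\delta_t\le rT$.

Replacing cells by their parents shows that $N^*(r)$ is nonincreasing in $r$. Also $N^*(1)=1$.

*Definition 2 (Near-optimal covering number):* Let $\kappa=\alpha\min_t\mathrm{opt}_t$. A context is *$r$-near-optimal* if it is an entry of some context vector $\mathbf x$, of a feasible team size, with $u(\mu(\mathbf x))\ge\kappa-8r$. Let $\bar N(r)$ be the number of cells of side $r$ that contain such a context.

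The dimension $\bar D$ of [1] is the packing exponent of these sets, with a larger constant in place of $8$. Hence $\bar N(r)=O(r^{-\bar d})$ for every $\bar d>\bar D$. Members of optimal teams are near-optimal, so

$$N^*(r)\le\bar N(r).\tag{2}$$

*Remark 1:* The gap in (2) can be large. Suppose that $u$ is the average over teams of a fixed size. If $\kappa<\max\mu$, a neighborhood of a maximizer is near-optimal at every scale, and $\bar D=D$. Thus $\bar D<D$ forces every optimal team to consist of global maximizers of $\mu$. If there are finitely many of these, $N^*$ is bounded, whatever the value of $\bar D<D$.

For $\alpha=1$ and $0\le d\le\bar d\le D$, let $\mathcal I(d,\bar d)$ be the class of instances with

$$N^*(r)\le Qr^{-d},\qquad \bar N(r)\le Qr^{-\bar d}\qquad\text{for all }r.$$

Here $Q\ge2\cdot17^D$ is a fixed constant.

## IV. TWO TASK ASSIGNMENT ALGORITHMS

Let $\ell=\lceil C_0\ln(KT)\rceil$, where $C_0$ is a sufficiently large absolute constant. Both algorithms maintain a tree of cells, initially just $\mathcal X$ with *lower value* $0$.

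In each round, every leaf that contains a selected worker *records* one performance, that of its selected worker with the smallest label. A leaf of depth $h$ is split once it has $\ell4^h$ records. If their average is $\hat\mu$, its children receive the lower value $\max\{0,\hat\mu-2r_h\}$.

Let $L_t(x)$ and $\sigma_t(x)$ be the lower value and the side of the leaf containing $x$ at the start of round $t$.

### A. Waiting-Index Matching (WIM-MC)

A leaf is *occupied* when it contains an available worker. Let $\omega_t(x)$ count the rounds in which the leaf of $x$ has been occupied since its creation or its last record, including round $t$. Given $\lambda\in(0,\infty]$, WIM-MC plays the answer of the $\alpha$-oracle to

$$\theta_t(x)=\min\{1,\ L_t(x)+8\sigma_t(x),\ L_t(x)+\lambda\omega_t(x)\}.$$

Thus a leaf earns optimism by appearing repeatedly, and spends it when selected. The choice $\lambda=\infty$ is ordinary optimism.

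### B. Audited Pessimistic Matching (APM-MC)

The best $\lambda$ depends on $N^*$. APM-MC instead starts with little exploration and increases it when random audits prove that past tasks were undervalued. It uses exact optimization over all feasible teams, and over those containing a given worker.

Assume $T\ge W$. An *epoch* has an integer parameter $H\ge0$ and a rate $\eta=2^{-H}$. The first epoch uses the largest $H$ with $\eta^2T\ge W$. An audit has a *type* $(i,j)$, where $0\le j\le i$ and $2i-j\le H$. It seeks precision of order $r_i$ and pays at most $9r_j$ per record. Set

$$\pi_{ij}=\frac{\eta r_i^2}{Wr_j}\in\Big[\frac1T,1\Big],\qquad Z=\frac{12\ell\eta^2T}{W}\ge12\ell.$$

**Algorithm 1: Round $t$ of APM-MC.** Every cell, whether or not it is in the tree yet, has a *cap*, initially $0$.

1. Independently for each type $(i,j)$, open an audit of round $t$ with probability $\pi_{ij}$. Opening it raises to at least $9r_j$ the cap of every cell of depth at most $i$ that contains an available worker.
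2. Draw $w$ uniformly from $[W]$. Let $S$ maximize $u_t(L_t,\cdot)$ among feasible teams containing $w$. The *price* of $w$ is $V_t(L_t)-u_t(L_t,S)$, or $\infty$ if there is no such team.
3. If the price is at most the cap of the leaf of $w$, play $S$. Otherwise play a maximizer of $u_t(L_t,\cdot)$. Update the tree.
4. Mark each audit of type $(i,j)$ of a round $s\le t$ as permanently *confirmed* if $V_s(L_{t+1})>V_s(L_s)+9r_i$.
5. If $H>0$ and some type has at least $Z$ confirmed audits, discard the tree, caps and audits, and start an epoch with parameter $H-1$.

## V. THEORETICAL PERFORMANCE ANALYSIS

### A. Lower Bounds on the Regret

*Theorem 1:* Fix $D\ge1$ and $\beta>1$, and let $\mu(x)=1-\|x\|^\beta/\beta$. For every large $T$, there are arrivals with $W=2$ and $K=1$ such that $\bar D=D(1-1/\beta)$ and $N^*(r)=1$ for all $r$. On them, AOM-MC with the dyadic tree and an exact oracle has

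$$\mathbb E R_1(T)=\Omega\big(T^{(\bar D+1)/(\bar D+2)}\big).$$

The next result limits every policy. Define

$$\Phi=\min\big\{W^{1/(d+2)}T^{(d+1)/(d+2)},\ T^{(\bar d+1)/(\bar d+2)}\big\}.$$

*Theorem 2:* Let $T,W\ge2$ and $0\le d\le\bar d\le D$. Every policy has $\mathbb ER_1(T)\ge\Phi/128$ on some instance in $\mathcal I(d,\bar d)$. This holds even if the policy knows the arrivals in advance.

*Sketch of proof.* Each task offers one worker from a $d$-dimensional set and others from a $\bar d$-dimensional set. One of them is slightly better than the rest. The first set keeps $N^*$ small at coarse scales, and the better workers keep it small at fine scales. □

### B. Upper Bounds on the Regret

*Theorem 3:* With any $\alpha$-oracle, WIM-MC satisfies the following for all $r=r_h$, with probability at least $1-1/T$.

(i) If $\lambda<\infty$, then $R_\alpha(T)\le\lambda WT+9rT+32\ell hN^*(r)/\lambda$.

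(ii) If $\lambda=\infty$, then $R_\alpha(T)\le8rT+8\ell\sum_{j<h}\bar N(r_j)/r_j$.

Part (ii) is the optimistic argument of [1], [4]. We include it to obtain constants that are uniform over the class.

*Corollary 1:* The minimax value of $\mathbb ER_1(T)$ over $\mathcal I(d,\bar d)$ lies between $\Phi/128$ and $C_Q\ell^2\Phi$, where $C_Q$ depends only on $Q$.

For $d=\bar d$, this shows that the exponent of [1] cannot be improved uniformly using the near-optimal covering numbers alone. For $d<\bar d$, the minimax rate is smaller until $W$ reaches $T^{(\bar d-d)/(\bar d+2)}$.

*Theorem 4:* Let $T\ge W$. With exact optimization and arrivals fixed in advance, APM-MC satisfies

$$R_1(T)\le C\ell^4\inf_r\Big\{rT+\sqrt{WN^*(r)T}\Big\}$$

with probability at least $1-1/T$, where $C$ is an absolute constant. In particular, if $N^*(r)\le Qr^{-d}$ for all $r$, the regret is $\tilde O((QW)^{1/(d+2)}T^{(d+1)/(d+2)})$ without knowledge of $Q$ or $d$.

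*Sketch of proof.* Let $r$ balance the two terms, and suppose that the current rate is $\eta\le r$. Audits with $i=j$ bound the total undervaluation of the teams $S_t^\circ$ by about $r^2T/\eta$. This is too weak as a regret bound, but it makes their members cheap in most rounds.

Now consider the rounds undervalued by about $\varepsilon\ge r$. At most about $r^2T/(\eta g)$ of them have price above $g$. If much more than $\eta Tg/\varepsilon^2+rT/\varepsilon$ of them have price below $g$, audits end the epoch. Taking $g=\varepsilon r/\eta$ bounds both counts by about $rT/\varepsilon$. □

By (2), for fixed $W$ and $\alpha=1$, Theorem 4 recovers the order of growth in [1] on every instance. It gives $\tilde O(\sqrt T)$ on the instances of Theorem 1. Since it does not involve $D$, it also applies without similarity information.

*Corollary 2:* Under the assumptions of Theorem 4, consider finitely many base arms with arbitrary means, at most $W$ of which are available per round. If some sequence of optimal teams uses $n$ distinct arms, then $R_1(T)=O(\ell^4\sqrt{WnT})$ is attainable with probability at least $1-1/T$. Knowledge of $n$ is not needed, and the total number of arms does not enter.

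*Proposition 1:* If availability may depend on past assignments, no policy has the guarantee of Corollary 2 for all $T$, with $n$ the realized number. This holds even for $W=2$ and $K=1$.

### C. Computation Overhead

WIM-MC makes one oracle call per round. APM-MC makes two exact optimizations per round, plus one for each unconfirmed audit. Both need to store only cells that contain an observed context, and APM-MC also stores the audited tasks.

## VI. CONCLUSION

We determined the minimax regret, up to logarithms, in terms of the pool size and two dimensions. With a fixed pool, the exponent depends only on the contexts that one good sequence of assignments needs. With exact optimization and arrivals fixed in advance, this exponent can be attained without being known. We have not shown that adaptation is possible with an approximate oracle, or that one untuned policy attains both branches of $\Phi$ when $W$ grows with $T$. Our lower bounds concern $\alpha=1$ only.

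## APPENDIX A. PROOF OF THEOREM 1

Constants here may depend on $D$ and $\beta$. In the notation of [1], the dyadic tree has $N=2^D$, $\rho=1/2$ and $v_1=v_2=1$.

AOM-MC gives a node with $m$ samples the radius $b=\sqrt{2\Lambda/m}$, where $\frac12\ln T\le\Lambda=O(\log T)$. It splits a leaf of depth $h$ once $b\le r_h$, that is, after $\lceil2\Lambda4^h\rceil$ samples. A worker in this leaf has the index

$$g=\min\{\hat\mu+b,\ \hat\mu'+b'+2r_h\}+(2^D+1)r_h.$$

Primes refer to the parent, and the second entry of the minimum is absent at the root.

Let $P_j$ be the set of centers $x$ of depth-$j$ cells with $1-\mu(x)\in[2^{-\beta}r_j,r_j]$. Equivalently, $\|x\|\in[s/2,s]$ with $s=(\beta r_j)^{1/\beta}$. Hence $|P_j|=\Theta(2^{j\gamma})$ for large $j$, where $\gamma=D(1-1/\beta)>0$. Take the smallest $j$ with $|P_j|4^j\ge T$, so that $2^j=\Theta(T^{1/(\gamma+2)})$.

In every round, offer one worker at the origin and one *guest*, cycling through $P_j$. The origin is always optimal, so $N^*\equiv1$ and $\kappa=1$. For each constant $c>0$, the set $\{\mu\ge1-cr\}$ has $r$-packing number $\Theta(r^{-\gamma})$. Thus $\bar D=\gamma$.

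For large $T$, the depth-$j$ cell of a guest contains no other offered context. It receives at most $4^j<2\Lambda4^j$ samples, so the guest's leaf always has depth at most $j$.

For a given node and sample count, the Azuma–Hoeffding inequality shows that $\hat\mu$ is within $b$ of the average of the sampled means, except with probability $2e^{-4\Lambda}\le2/T^2$. Nodes containing guests account for $O(|P_j|4^j\log T)=O(T\log T)$ possible pairs of node and count. Nodes containing the origin account for $O(T\log T)$ more. All these estimates therefore hold with probability $1-o(1)$.

On that event, a worker at $x$ in a leaf of depth $h$ has $g\ge\mu(x)+2^Dr_h$. If $h\ge1$, then $b'\le2r_h$ also gives $g\le\mu(x)+(2^D+9)r_h$.

Every guest consequently has index at least $1+r_j$. The origin can be selected only while its leaf satisfies $(2^D+9)r_h\ge r_j$. This permits $O(4^j\log T)=o(T)$ selections. Each other round costs at least $2^{-\beta}r_j$, so the expected regret is $\Omega(r_jT)$. ∎

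## APPENDIX B. PROOF OF THEOREM 2

*Construction.* For $j\ge1$, put

$$n_j=2^{\lfloor d(j-1)\rfloor},\qquad n_j'=2^{\lfloor\bar d(j-1)\rfloor},\qquad A_j=\min\{W,\ 1+n_j'/n_j\}\ge2.$$

Starting from two different depth-$1$ cells, choose families $\mathcal A_j$ and $\mathcal A_j'$ of depth-$j$ cells, of sizes $n_j$ and $n_j'$. Each consists of children of the preceding family. This is possible because successive sizes have ratio at most $2^D$.

Let $h\ge1$ be smallest with $A_hn_h4^h\ge T$, and write $A=A_h$ and $n=n_h$. If $h\ge2$, minimality gives $\min\{Wn_{h-1},n_{h-1}'\}4^{h-1}<T$. Then $W2^{(d+2)(h-2)}<T$ or $2^{(\bar d+2)(h-2)}<T$. In either case, and also when $h=1$,

$$r_hT\ge\Phi/4.\tag{3}$$

Form $n$ disjoint groups. Each has one center of a cell of $\mathcal A_h$ and $A-1$ centers of cells of $\mathcal A_h'$. Let $P$ be their union. Offer the groups cyclically, so that each appears at most $\lceil T/n\rceil\le A4^h$ times.

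Choose one *good* point uniformly and independently in each group. Let $\varepsilon=r_h/8$. Set $v_p=\frac12+\varepsilon$ for good points and $v_p=\frac12$ for the others. Performances are Bernoulli, with

$$\mu(x)=\max_{p\in P}\,(v_p-\|x-p\|)_+.$$

This function is $1$-Lipschitz. Points of $P$ are at least $r_h$ apart, so $\mu(p)=v_p$.

*Membership in the class.* For $1\le j\le h$, the family $\mathcal A_j$ loses at most $\varepsilon\le r_j$ per round. For $j>h$, the $n$ cells of the good points lose nothing. Hence $N^*(r_j)\le r_j^{-d}$ for all $j$.

We have $\kappa=\frac12+\varepsilon$. For $j\ge4$, every $r_j$-near-optimal context is within $8r_j$ of $P$. Since $P$ meets at most $2r_j^{-\bar d}$ cells of depth $j$, we get $\bar N(r_j)\le2\cdot17^Dr_j^{-\bar d}$. For $j\le3$, there are at most $8^D$ cells.

*Regret.* Fix a group that is offered $\tau$ times, and condition on the good points of the other groups. Let $Y_p$ count the selections of its point $p$. Let $\mathbb P_p$ be the law of the interaction when $p$ is good, and $\mathbb P_0$ the law when no point of this group is good. The chain rule gives

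$$\mathrm{KL}(\mathbb P_0,\mathbb P_p)=-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E_0Y_p\le4\varepsilon^2\,\mathbb E_0Y_p.$$

By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_p\mathbb E_pY_p\le\frac\tau A+\tau\sqrt{\frac{2\varepsilon^2\tau}{A}}\le\tau\Big(\frac12+\frac{\sqrt2}8\Big)\le\frac{3\tau}4.$$

The group thus contributes at least $\varepsilon\tau/4$ to the expected regret. The total is at least $r_hT/32$, and (3) completes the proof. ∎

## APPENDIX C. PROOFS OF THEOREM 3 AND COROLLARY 1

*Lemma 1:* For any selection rule, with probability at least $1-2KTe^{-2\ell}$, the tree satisfies

$$0\le\mu(x)-L_t(x)\le8\sigma_t(x)\qquad\text{for all }x,t.\tag{4}$$

*Proof:* At most $KT$ cells ever record a performance. Order them by their first record, breaking ties in a fixed way. The identity and depth $h$ of the $k$th cell are determined before its first record is seen. By the Azuma–Hoeffding inequality, the probability that it is split with $\hat\mu$ more than $r_h$ from the average of the recorded means is at most $2e^{-2\ell}$. Otherwise $|\hat\mu-\mu(x)|\le2r_h$ throughout the cell, which gives (4) on its children. At the root, (4) is trivial. ∎

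Assume (4) from now on.

*Part (i).* Take $\mathcal H$ attaining $N^*(r)$. Put

$$O_t=\max_{w\in S_t}(\theta_t-\mu)_+(x_{t,w}),\qquad U_t=\max_{w\in S_t^\circ}(\mu-\theta_t)_+(x_{t,w}),$$

with $U_t=0$ when $\delta_t=1$. Monotonicity and (1) give $\mathrm{opt}_t\le V_t(\theta_t)+U_t+\delta_t$. When $\delta_t=1$, this follows from $|\mu-\theta_t|\le1$. The oracle guarantee then yields

$$\alpha\,\mathrm{opt}_t-u_t(\mu,S_t)\le O_t+U_t+\delta_t.$$

By (4), $O_t$ is at most $\lambda$ times the sum of the waiting counts of the leaves that record in round $t$. Each pair of a round and an occupied leaf enters at most one such count. There are at most $WT$ pairs, so $\sum_tO_t\le\lambda WT$.

Also by (4), $(\mu-\theta_t)_+\le(8\sigma_t-\lambda\omega_t)_+$. Leaves of depth at least $h$ contribute at most $8rT$ to $\sum_tU_t$. Every other relevant leaf is one of at most $hN^*(r)$ strict ancestors of cells in $\mathcal H$.

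Consider such an ancestor at depth $j$. Its occupied rounds as a leaf form at most $\ell4^j$ stretches, during each of which its waiting count runs through $1,2,\dots$. It contributes at most

$$\ell4^j\sum_{k\ge1}(8r_j-\lambda k)_+\le\ell4^j\frac{(8r_j)^2}{2\lambda}=\frac{32\ell}\lambda.$$

Adding $\sum_t\delta_t\le rT$ proves (i).

*Part (ii).* Here $\theta_t\ge\mu$ on the available contexts. If the largest leaf containing a member of $S_t$ has side $r_j$, then

$$\kappa-u_t(\mu,S_t)\le\alpha\,\mathrm{opt}_t-u_t(\mu,S_t)\le8r_j.$$

That leaf is counted by $\bar N(r_j)$, and it records a performance. There are thus at most $\ell4^j\bar N(r_j)$ such rounds. Sum over $j<h$, and bound each remaining round by $8r$. ∎

*Proof of Corollary 1:* By (1), WIM-MC always has regret at most $2$ per round. The failure event therefore adds at most $2$ to the expectation. In (i), round $(QW/T)^{1/(d+2)}$ up to a dyadic $r$ and take $\lambda=r/W$. In (ii), round up $(Q/T)^{1/(\bar d+2)}$. Each bound is $O(\ell^2rT)$. If the number to be rounded exceeds $1$, use the bound $2T$. Choose the better policy, and apply Theorem 2 for the lower bound. ∎

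## APPENDIX D. PROOFS OF THEOREM 4 AND COROLLARY 2

Let $r=r_h$ be the smallest side with $WN^*(r)\le r^2T$. It exists because $N^*(1)=1$, $T\ge W$ and $N^*\ge1$. For $r'<r$, monotonicity gives $WN^*(r')\ge WN^*(r/2)>r^2T/4$. Hence $rT$ is at most twice the infimum in the theorem, and it suffices to prove $R_1(T)=O(\ell^4rT)$.

Fix $\mathcal H$ attaining $N=N^*(r)$. Round $t$ *uses* a cell if $\delta_t<1$ and the cell contains a member of $S_t^\circ$. At most $N\le T$ cells of each depth $j\le h$ are ever used.

Since $r^2T\ge W$, the first epoch has $H\ge h$. Fix an epoch with $H\ge h$, so that $\eta\le r$, and condition on the history before it. We let this epoch run until $T$, ignoring Step 5; the real epoch is an initial segment of this run. All rounds below belong to this run, and "deterministic" means deterministic given its starting time.

Call an event *likely* if it fails with probability at most $2e^{-\ell/2}$. Over all epochs we use $(KT)^{O(1)}$ likely events, including those in the proof of Lemma 1. For large $C_0$, they hold together with probability at least $1-1/T$, and also $H+1\le\ell$. The lemmas below are asserted on this intersection.

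Let $\Delta_t=\mathrm{opt}_t-V_t(L_t)\in[0,1]$. By (4), the regret of round $t$ is at most $\Delta_t$ plus the price accepted in Step 3, if any. Put $M_i=4\ell W/r_i^2$.

*Lemma 2:* Fix a cell $c$ of depth $i$ and a deterministic set of $M_i$ rounds that use it. The following implication is likely. If, in each of these rounds, $c$ and its ancestors have caps at least $\mathrm{opt}_t-u_t(L_t,S_t^\circ)$, and (4) holds, then $c$ is split by the end of the last one.

*Proof:* In each round, designate one member of $S_t^\circ$ in $c$. The number of rounds in which Step 2 draws the designated worker is binomial with mean $4\ell4^i$. By Chernoff's bound, it is at least $2\ell4^i$ except with probability $e^{-\ell/2}$.

Since $V_t(L_t)\le\mathrm{opt}_t$, this worker's price is at most the stated caps. While $c$ is unsplit, each such draw therefore gives a record to $c$ or an ancestor. At most $\sum_{k\le i}\ell4^k\le\frac43\ell4^i$ such records are needed. ∎

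The next lemma confines the expensive rounds to sets that do not depend on the audits.

*Lemma 3:* There are deterministic sets $\mathcal B_0\subseteq\dots\subseteq\mathcal B_h$, with

$$|\mathcal B_0|\le rT,\qquad|\mathcal B_j|\le\frac{6\ell r^2T}{\eta r_j},$$

such that every $t\notin\mathcal B_j$ has $\delta_t<r_j$ and

$$\Delta_t\le\mathrm{opt}_t-u_t(L_t,S_t^\circ)\le9r_j.\tag{5}$$

*Proof:* Let $\mathcal B_0=\{t:\delta_t=1\}$. To form $\mathcal B_{j+1}$, add to $\mathcal B_j$ the rounds with $\delta_t\ge r_{j+1}$. For each depth-$j$ cell, also add the first $\ell/\pi_{jj}+M_j$ rounds outside $\mathcal B_j$ that use it, or all of them if there are fewer.

Since $\sum_t\delta_t\le rT$, we have $|\mathcal B_0|\le rT$ and

$$|\mathcal B_j|\le\frac{rT}{r_j}+N\sum_{k<j}\Big(\frac{\ell W}{\eta r_k}+\frac{4\ell W}{r_k^2}\Big)\le\frac{rT}{r_j}+\frac{5\ell WN}{\eta r_j}.$$

The size bound follows from $\eta\le r$ and $WN\le r^2T$.

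We show by induction that, for $t\notin\mathcal B_j$, all members of $S_t^\circ$ lie in leaves of depth at least $j$. Together with (1), (4) and $\delta_t<r_j$, this gives (5). The case $j=0$ is trivial.

Suppose that $t\notin\mathcal B_{j+1}$ uses the depth-$j$ cell $c$. Then all $\ell/\pi_{jj}+M_j$ rounds added for $c$ precede $t$. Except with probability $e^{-\ell}$, an audit of type $(j,j)$ opens in one of the first $\ell/\pi_{jj}$ of them. It raises the caps of $c$ and its ancestors to at least $9r_j$. The remaining $M_j$ rounds satisfy (5) by induction. By Lemma 2, $c$ is split before round $t$. ∎

*Lemma 4:* If $\eta=r$, no type reaches $Z$ confirmed audits.

*Proof:* Every type has $i\le H=h$. By (4), a confirmed audit of type $(i,j)$ of round $s$ implies $\Delta_s>9r_i$. Hence $s\in\mathcal B_i$. The number of audits of this type opened in the deterministic set $\mathcal B_i$ is binomial, with mean

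$$\pi_{ij}|\mathcal B_i|\le\frac{\eta r_i}W\cdot\frac{6\ell\eta T}{r_i}=\frac Z2.$$

It reaches $Z$ with probability at most $e^{-Z/6}\le e^{-2\ell}$. ∎

*Lemma 5:* For every $\tau\le T$, if each type has fewer than $Z$ confirmed audits at the end of round $\tau$, then $\sum_{t\le\tau}\Delta_t=O(\ell^2rT)$.

*Proof:* Fix $\tau$ and $i\le h$, and let $j=\max\{0,\ i-(H-h)\}$. Then $j\le i$ and $2i-j\le i+H-h\le H$, so $(i,j)$ is a type. Moreover,

$$r_j\le r_ir/\eta,\qquad|\mathcal B_j|\le6\ell rT/r_i.$$

For the second inequality, use $r_j=r_ir/\eta$ if $j>0$, and $|\mathcal B_0|\le rT$ otherwise.

For each used cell $c$ of depth $i$, let $\mathcal T_c$ consist of the last $M_i$ rounds up to $\tau$ that lie outside $\mathcal B_j$ and use $c$. Take all of them if there are fewer. Call $t\le\tau$ *ripe* if $\delta_t<r_i$ and $t$ lies neither in $\mathcal B_j$ nor in any $\mathcal T_c$. Ripeness is deterministic, and the number of unripe rounds is at most

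$$\frac{rT}{r_i}+\frac{6\ell rT}{r_i}+NM_i\le\frac{11\ell rT}{r_i}.$$

Suppose that an audit of type $(i,j)$ opens in a ripe round $t$ with $\Delta_t>14r_i$. For each depth-$i$ cell $c$ used by $t$, the set $\mathcal T_c$ has $M_i$ rounds, all after $t$. By (5) and Lemma 2, each such $c$ is split by the end of round $\tau$. Every member of $S_t^\circ$ then lies in a leaf of side at most $r_i/2$. Therefore

$$V_t(L_{\tau+1})\ge u_t(\mu,S_t^\circ)-4r_i\ge\mathrm{opt}_t-5r_i>V_t(L_t)+9r_i,$$

and the audit is confirmed by the end of round $\tau$.

Whether $t$ is ripe with $\Delta_t>14r_i$ is determined before the coins of round $t$ are tossed. The type-$(i,j)$ coins of these rounds, extended by fresh coins if necessary, are thus independent with bias $\pi_{ij}$. The first $\lceil2Z/\pi_{ij}\rceil$ of them contain at least $Z$ successes, except with probability $e^{-Z/4}$. Since fewer than $Z$ audits are confirmed, the number of these rounds is at most

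$$\frac{2Z}{\pi_{ij}}=\frac{24\ell\eta Tr_j}{r_i^2}\le\frac{24\ell rT}{r_i}.$$

Altogether, at most $35\ell rT/r_i$ rounds up to $\tau$ have $\Delta_t>14r_i$. Finally,

$$\Delta_t\le14r+\sum_{i=1}^h28r_i\,\mathbb I\{\Delta_t>14r_i\}.$$

Summing over $t$ gives at most $(14+980\ell h)rT$. The likely events above are included for every $\tau$, so the bound holds for all $\tau$ simultaneously. ∎

*Lemma 6:* The accepted prices sum to at most $12\ell^4\eta T$.

*Proof:* Charge each positive price to the audit that set the cap under which it was accepted. The cell with that cap records a performance in that round. An audit of type $(i,j)$ affects at most $W$ cells of each depth $k\le i$. It is therefore charged at most

$$9r_jW\sum_{k\le i}\ell4^k\le\frac{12\ell\eta}{\pi_{ij}}.$$

Since $\pi_{ij}T\ge1$, Chernoff's bound shows that at most $\ell\pi_{ij}T$ audits of this type open, except with probability $2^{-\ell}$. There are at most $\ell^2$ types. ∎

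*Proof of Theorem 4:* By Lemma 4, the algorithm never passes the epoch with $\eta=r$. There are thus at most $\ell$ epochs, and their rates sum to at most $2r$. In each epoch, apply Lemma 5 up to the penultimate round and use $\Delta_t\le1$ in the last round. Adding the prices from Lemma 6 gives

$$R_1(T)\le O(\ell^3rT)+\ell+24\ell^4rT=O(\ell^4rT),$$

because $rT\ge1$. ∎

*Proof of Corollary 2:* Place the arms at distinct corners of a cube of sufficiently high dimension. All distances between arms equal $1$, so their means extend to a $1$-Lipschitz function with values in $[0,1]$. Then $N^*(r)\le n$ for all $r$. Let $r\to0$ in Theorem 4. ∎

## APPENDIX E. PROOF OF PROPOSITION 1

As in [13], the environment changes in response to exploration. Each round offers a regular arm of mean $1/2$ and one guest arm. The guest is replaced by a new arm as soon as it is selected. Outcomes are Bernoulli.

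In the first environment, all guests have mean $3/8$. In the second, their means are independently $0$ or $3/4$ with equal probability. No guest is observed twice, so the interaction has the same law in both.

In the first environment $n=1$, and each selection of a guest costs $1/8$. The guarantee would limit the policy to $\tilde O(\sqrt T)$ such selections with probability at least $1-1/T$. The same limit then holds in the second environment, where it gives $n=\tilde O(\sqrt T)$. Applying the guarantee there bounds the expected regret by $\tilde O(T^{3/4})$.

In the second environment, however, the current guest's mean is independent of the history. Either choice has conditional expected regret at least $1/8$. The expected regret is therefore at least $T/8$, a contradiction for large $T$. ∎
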